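# A Sharp Volume Test for the Convergence of Evolutionary Algorithms in General Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rudolph's convergence theorem for elitist evolutionary algorithms requires a one-step probability of reaching the $\epsilon$-optimal set that is bounded away from zero. This paper replaces that bound by a volume test which allows the probability to tend to zero. The test gives almost sure convergence on arbitrary measurable spaces, and a quantitative version contains Rudolph's bound. For mutation-only algorithms whose mutation kernel has a density, it is necessary and sufficient for reaching a given set on every objective function having that set as its $\epsilon$-optimal set. For plus selection in $\mathbb{R}^\ell$ with a fixed bounded, positive, radially nonincreasing mutation density, an explicit series decides which bounds on the volume of an unbounded sublevel set guarantee convergence. Separate sufficient conditions give complete convergence from bounded initial populations.

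## I. INTRODUCTION

An evolutionary algorithm (EA) is *elitist* if it never loses the best objective value it has found. We consider elitist EAs that minimize a measurable function $f:\mathcal M\to\mathbb R$ with $f^*=\inf f>-\infty$ on an arbitrary measurable space $\mathcal M$.

Rudolph [1] proved that such an EA converges completely if, for each $\epsilon>0$, every population becomes $\epsilon$-optimal in one step with probability at least $\delta(\epsilon)>0$. The theory of random search asks instead that the success probabilities have a divergent sum along the run [2], or that their infima over all histories do [3]. The first condition refers to the unknown trajectory. The second fails once populations with arbitrarily small success probability can be reached in one step. In Euclidean space the difficulty is usually avoided by assuming a bounded sublevel set, as in [1] and, for step-size adaptation, [4]. Necessary and sufficient conditions are known for a given EA [5] and, through Lyapunov functions, for a given Markov chain [6; 7]. They leave open which mutation operators and which problems qualify.

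It will be shown that populations with a small success probability are harmless if they occupy little volume.

- Theorem 1 gives the volume test for general kernels and contains the main theorem of [1].
- Theorem 2 shows that, for mutation-only EAs and mutation kernels with densities, no weaker condition on the kernel and the target set suffices.
- Theorem 3 treats positive, bounded, distance-based mutation densities and sublevel sets of finite volume. It turns the test into explicit series, which are exact in $\mathbb R^\ell$. Theorem 4 adds sufficient conditions for complete convergence.

Several ideas are borrowed. The test is modelled on the recurrence criterion $\int^\infty r\,dr/V(r)=\infty$ of Karp, Varopoulos and Grigor'yan (see [8]) and on adapted metrics for jump processes [9], although our chains are not reversible. The proof uses the Hardy–Littlewood maximal inequality [10] and additive drift [11]. Theorem 2 builds a hardest objective function from a value function, as was done for finite spaces in [12], and sums escape probabilities as in [6].

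Section II fixes the model, section III contains the main result, and section IV applies it to genetic operators.

## II. THE MARKOV MODEL

As in [1], the populations $X_t$ form a homogeneous Markov chain with kernel $\mathbf K$ on a measurable set $E\subseteq\mathcal M^N$. Put $d(x)=\min_i f(x_i)-f^*$ and $A_\epsilon=\{x: d(x)<\epsilon\}$, and let $\tau_\epsilon$ be the first time $t\ge0$ with $X_t\in A_\epsilon$. By elitism, $A_\epsilon$ is absorbing. Hence $d(X_t)\to0$ *almost surely* if and only if all $\tau_\epsilon$ are almost surely finite. The convergence is *complete*, meaning $\sum_t\mathsf P\{d(X_t)>\epsilon\}<\infty$ for all $\epsilon>0$, if and only if all $\tau_\epsilon$ have finite mean.

Let $\mathbf K$ be any Markovian kernel and $A$ a measurable set, and write $k(x)=\mathbf K(x,A)$. A *gauge* of $\mathbf K$ for $A$ consists of a number $R\in(0,\infty]$, a measurable map $r:A^c\to[0,R)$, a finite Borel measure $\nu$ on $[0,R)$, and functions $\sigma,\xi:A^c\to[0,\infty)$ with two properties.

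**(G1)** For each $s\in[0,R)$ we have $\delta(s):=\inf\{k(x):x\in A^c,\ r(x)\le s\}>0$, where $\inf\emptyset=1$.

**(G2)** For each $x\in A^c$ there is a nonincreasing $a_x:(0,\infty)\to[0,\infty)$ with $\int_0^\infty u\,a_x(u)\,du\le\sigma(x)$ such that, for $r(x)\le s<R$,
$$\mathbf K(x,\{y\in A^c:r(y)>s\})\le \xi(x)+\int_{(s,R)}a_x(z-r(x))\,\nu(dz).$$

One may read $r$ as the remoteness of a population and $\nu$ as the volume available at each remoteness. Then $a_x$ bounds the density of outward jumps, $\sigma$ measures their spread, and $\xi$ allows for exceptional jumps.

Put $V(s)=\nu((s,R))$. The gauge is *admissible* if $\sigma+\xi\le Ck$ on $A^c$ for some constant $C$ and the *volume test*
$$\int_0^R\frac{R-s}{V(s)}\,ds=\infty \tag{1}$$
holds. The integrand is understood to be infinite if $R=\infty$ or $V(s)=0$.

## III. MAIN RESULT

The volume $\nu$ may be very unevenly spread, so we use its one-sided maximal function. Define
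$$\nu^*(z)=\sup_{u>0}\frac{\nu((z,z+u])}{u},\qquad H(u,s)=\int_u^s\frac{dz}{\nu^*(z)}\quad(u<s),$$
and $H(u,s)=0$ for $u\ge s$. The supremum may be taken over rational $u$, so $\nu^*$ is measurable. Two auxiliary results are needed.

**Lemma 1** *For $0\le u<s<R$ we have $H(u,s)\ge (s-u)^2/(4V(u))$. If (1) holds, then $H(u,R)=\infty$ for all $u<R$.*

**Proof:** If $z>u$ and $\nu^*(z)>b$, then $z$ lies in an open interval $I\subset(u,\infty)$ with $\nu(I)>b|I|$. A compact set of such points is covered by finitely many of these intervals, and a minimal subcover contains no point three times. So the set of such points has Lebesgue measure at most $2V(u)/b$. Taking $b=1/y$ gives
$$H(u,s)\ge\int_0^\infty\big(s-u-2V(u)y\big)^+dy=\frac{(s-u)^2}{4V(u)}.$$
The second claim follows at once if $R=\infty$ or $V(u)=0$. Otherwise the integral in (1) is finite over $[0,u]$ and hence infinite over $[u,R)$. With $s_n=R-2^{-n}(R-u)$ we have, for $n\ge1$,
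$$\int_{s_{n-1}}^{s_n}\frac{R-s}{V(s)}\,ds\le\frac{6(s_{n+1}-s_n)^2}{V(s_n)}\le24\,H(s_n,s_{n+1}).$$
Summing over $n$ finishes the proof. $\square$

**Lemma 2** *For $x\in A^c$,*
$$\int_{A^c}\min\{1,H(r(x),r(y))\}\,\mathbf K(x,dy)\le\sigma(x)+\xi(x).$$
*If $\xi(x)=0$, the same bound holds with $H$ in place of $\min\{1,H\}$.*

**Proof:** Write $r_0=r(x)$, and let $z>r_0$ with $\nu^*(z)<\infty$. The superlevel sets of $w\mapsto a_x(w-r_0)$ on $(z,\infty)$ are intervals with left endpoint $z$. Each has $\nu$-measure at most $\nu^*(z)$ times its length. Therefore
$$\int_{(z,R)}a_x(w-r_0)\,\nu(dw)\le\nu^*(z)\int_{z-r_0}^\infty a_x(u)\,du .$$
Let $g$ be measurable with $0\le g\le1/\nu^*$. Since $\int_0^\infty\!\int_w^\infty a_x(u)\,du\,dw\le\sigma(x)$, Tonelli's theorem and (G2) give
$$\int_{A^c}\int_{r_0}^R g(z)\,1_{\{z<r(y)\}}\,dz\,\mathbf K(x,dy)\le \xi(x)\int_{r_0}^Rg(z)\,dz+\sigma(x).$$
Take $g=\min\{n,1/\nu^*\}$, set to zero beyond the point where its integral from $r_0$ reaches $1$, and let $n\to\infty$. Monotone convergence gives the first claim. For the second, omit the cut-off. $\square$

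We can now state the main result.

**Theorem 1** *Let the kernel of an elitist EA have a gauge for $A=A_\epsilon$, and let $\tau=\tau_\epsilon$.*

*(a) If the gauge is admissible, then $\tau<\infty$ almost surely for every initial distribution.*

*(b) If $\xi=0$ and $\sigma\le Ck$, then for $x\in A^c$, $r(x)\le u<s<R$ and $t\ge0$,*
$$\mathsf P_x\{\tau>t\}\le(1-\delta(s))^t+\frac{4C\,V(u)}{(s-u)^2}.$$

*(c) If $\xi=0$, $\sigma\le C$ and $\delta(s)\sup_{0\le u<s}(s-u)^2/V(u)\to\infty$ as $s\uparrow R$, then $\mathsf E_x\tau$ is bounded on $\{r\le s\}$ for every $s<R$.*

*Thus the EA converges almost surely if (a) applies for every $\epsilon>0$. It converges completely from every fixed initial population if (c) applies for every $\epsilon>0$.*

**Proof:** (a) First note that $\mathsf E\sum_{t<\tau}k(X_t)=\mathsf P\{1\le\tau<\infty\}\le1$. Let $\Delta_t=H(r(X_t),r(X_{t+1}))$ if $t+1<\tau$, and $\Delta_t=0$ otherwise. Lemma 2 gives $\mathsf E\sum_t\min\{1,\Delta_t\}\le C$.

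Hence, almost surely on $\{\tau=\infty\}$, we have $\sum_tk(X_t)<\infty$ and $\sum_{t\ge t_0}\Delta_t<\infty$ for some random $t_0$. Let $s^*=\sup_{t\ge t_0}r(X_t)$. The upward steps after $t_0$ cover the interval from $r(X_{t_0})$ to $s^*$, so $H(r(X_{t_0}),s^*)<\infty$. By Lemma 1, $s^*<R$. Then $k(X_t)\ge\delta(s^*)>0$ for all $t\ge t_0$, a contradiction. So $\mathsf P\{\tau=\infty\}=0$.

(b) Now Lemma 2 gives $\mathsf E_x\sum_t\Delta_t\le C$. If $r(X_j)>s$ for some $j<\tau$, then $\sum_t\Delta_t\ge H(u,s)$. By Markov's inequality and Lemma 1, this has probability at most $4CV(u)/(s-u)^2$. The probability of staying in $\{y\in A^c:r(y)\le s\}$ up to time $t$ is at most $(1-\delta(s))^t$.

(c) Suppose $V(s_0)=0$ for some $s_0<R$. For $s\ge s_0$ the chain can leave $\{r\le s\}$ only by entering $A$, so $\mathsf E_x\tau\le1/\delta(s)$ on that set.

Otherwise, each $s<R$ has an $s'>s$ with $\nu((s,s'])>0$. Then $\nu^*\ge\nu((s,s'])/s'$ on $[0,s]$, so $H(0,s)<\infty$. By Lemma 1 there is an $s_0$ with $\delta(s)H(0,s)\ge C+1$ for all $s>s_0$. Put
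$$G(x)=H(0,r(x))+(C+1)/\delta(s_0).$$
Then $kG\ge C+1$ on $A^c$, and Lemma 2 yields
$$\int_{A^c}G(y)\,\mathbf K(x,dy)\le(1-k(x))\,G(x)+C\le G(x)-1. \tag{2}$$
Iterating (2) gives $\mathsf E_x\min\{\tau,t\}\le G(x)$ for all $t$. $\square$

If $k\ge\delta>0$ on $A^c$, take $R=1$, $r=0$, $\nu=0$ and $\sigma=\xi=0$. Part (b) becomes $\mathsf P_x\{\tau>t\}\le(1-\delta)^t$, which gives Lemma 1 and Theorem 1 of [1]. The next section examines how much more the new hypothesis covers.

## IV. DISCUSSION

We begin with a *mutation-only* EA. It picks $\lambda$ parents from the population and mutates each with a kernel $\mathbf Q$ on $\mathcal M$. It then forms the next population from the old individuals and the offspring, keeping a best one. The simplest case is the $(1+1)$-EA, which accepts its offspring if it is not worse than the parent.

Say that $f$ has *target* $T$ if $T=\{f<f^*+\epsilon\}$ for some $\epsilon>0$. Theorem 2 of [1] assumes $\inf_z\mathbf Q(z,T)>0$. The exact condition is as follows.

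**Theorem 2** *Let $T\subseteq\mathcal M$ be measurable and nonempty, and let all $\mathbf Q(z,\cdot)$ have densities with respect to one $\sigma$-finite measure $m$. The following are equivalent.*

*(i) $\mathbf Q$ has an admissible gauge for $T$.*

*(ii) Every mutation-only elitist EA using $\mathbf Q$ almost surely reaches $T$, for every $f$ with target $T$ and every initial distribution.*

*(iii) The $(1+1)$-EA using $\mathbf Q$ has this property.*

**Proof:** (i)⇒(ii). Let $A$ be the set of populations meeting $T$. For $x\in A^c$ put $r(x)=\max_ir(x_i)$, and let $n_i$ be the expected number of offspring of $x_i$. Then
$$\mathbf K(x,A)\ge\lambda^{-1}\sum_in_i\,\mathbf Q(x_i,T),$$
which gives (G1). Only an offspring can increase $r$, and the functions $a_{x_i}$ are nonincreasing. So (G2) holds with $a_x=\sum_in_ia_{x_i}$ and the corresponding sums for $\sigma$ and $\xi$. This gauge is admissible with constant $\lambda C$, and Theorem 1(a) applies.

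The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). Write $k(x)=\mathbf Q(x,T)$. For measurable $g\ge0$ on $T^c$ define
$$Dg(x)=\int_{T^c}(g(y)-g(x))^+\,\mathbf Q(x,dy),$$
$$Lg(x)=\int_{T^c}\max\{g(x),g(y)\}\,\mathbf Q(x,dy)=(1-k(x))g(x)+Dg(x).$$
We claim that
$$0\le g\le1\ \text{ and }\ Lg\ge g\quad\text{imply}\quad g=0. \tag{3}$$
Indeed, run the $(1+1)$-EA on the function that equals $0$ on $T$ and $2-g$ elsewhere. If $\tau$ is the time of entering $T$, then $g(X_t)1_{\{\tau>t\}}$ is a submartingale. Hence $\mathsf P_x\{\tau=\infty\}\ge g(x)$, and (iii) proves (3). Taking $g=1_{\{k=0\}}$ shows that $k>0$ on $T^c$.

Let $F_n=\{x\in T^c:k(x)<1/n\}$. Iterate the monotone map $g\mapsto\max\{1_{F_n},Lg\}$ starting from $0$. The iterates increase to a fixed point $g_n\le1$. It satisfies $Lg_n\le g_n$, that is, $Dg_n\le kg_n$. The $g_n$ decrease with $n$, and each $x$ lies outside $F_n$ for large $n$. So their limit is a fixed point of $L$, and it vanishes by (3).

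We may assume that $m$ is finite. Choose $n_1<n_2<\cdots$ with $\int g_{n_j}\,dm\le2^{-j}$, and put $W=1+\sum_jg_{n_j}$. Then $W$ is finite $m$-almost everywhere, and $DW\le kW$ wherever it is finite. Moreover, $W(x)\le j$ implies $k(x)\ge1/n_j$.

At each $x$ in the null set $Z=\{W=\infty\}$, redefine $W(x)$ as the least integer $n\ge1/k(x)$ with $\mathbf Q(x,\{W>n\})\le k(x)$. This measurable change affects no integral with respect to $\mathbf Q(x,\cdot)$. Now $W$ is finite everywhere, and $k$ is bounded away from zero on each set $\{W\le j\}$.

Take $R=1$, $r=1-1/W$ and $\nu(dz)=(1-z)\,dz$. Then (G1) and (1) hold. For $x\in Z$, (G2) holds with $a_x=0$, $\sigma(x)=0$ and $\xi(x)=k(x)$.

For $x\notin Z$ write $w=W(x)$, and put $\xi(x)=\mathbf Q(x,\{W>2w\})\le DW(x)/w\le k(x)$. On $Y=\{y:w<W(y)\le2w\}$ the jump $u_y=r(y)-r(x)$ is at most $1/(2w)$ and at most $(W(y)-w)/w^2$. Define
$$a_x(u)=\int_Y\frac{8w}{u_y}\,1_{\{u\le3u_y/2\}}\,\mathbf Q(x,dy).$$
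The interval $(r(y),r(y)+u_y/2]$ has $\nu$-measure at least $u_y/(8w)$. Thus each $y\in Y$ with $r(y)>s$ contributes at least $1$ to the integral in (G2). So (G2) holds with
$$\sigma(x)=9w\int_Yu_y\,\mathbf Q(x,dy)\le 9\,DW(x)/w\le9k(x).\qquad\square$$

Next we construct gauges from geometric data and allow crossover. Let $\mathcal M$ be a separable metric space with a Borel measure $m$ and a base point $o$, and write $|y|=\operatorname{dist}(o,y)$. Suppose that mutation has a density $q$ with
$$c_0\,\varphi(\operatorname{dist}(z,y))\le q(z,y)\le\varphi(\operatorname{dist}(z,y)),$$
where $c_0>0$ and $\varphi:[0,\infty)\to(0,\infty)$ is nonincreasing.

Let $v:\mathbb N_0\to(0,\infty)$ be nonincreasing. A problem consists of $f$ and a sublevel set $S=\{f\le\gamma\}$ with $\gamma>f^*$. It is *$v$-thin* if $m\{f<f^*+\epsilon\}>0$ for all $\epsilon>0$ and
$$m\{y\in S:|y|\ge j\}\le v(j)\qquad(j\ge0).$$

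In each generation, parent selection and crossover produce points $z_1,\dots,z_\lambda$, which are mutated independently. The next population is drawn from the old individuals and the offspring. We distinguish two types.

*Type 1.* The first individual, the elite, is a best one. The next elite is a best point among the elite and the offspring. Crossover is arbitrary, except that with probability at least $p>0$ some $z_i$ equals the elite. The initial elite lies in $S$. This is the situation considered in section IV of [1].

*Type 2.* The $N$ best among the old individuals and the offspring survive (plus selection), and always $|z_i|\le\max_n|x_n|$. The initial population lies in $S$. This covers the $(N+\lambda)$ evolution strategy without crossover and, in normed spaces, with intermediate recombination.

The two types are governed by the series
$$I_1(c)=\sum_{j\ge0}\frac{\varphi(j+c)-\varphi(j+c+1)}{v(j)},\qquad I_2(c)=\sum_{j\ge0}\frac{\sqrt{\varphi(j+c)}}{v(j)}\sum_{i\ge j}\sqrt{\varphi(i+c)},$$
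where $c\in\mathbb N$. The proof of their necessity uses an elementary fact.

**Lemma 3** *Let $b_n>0$ have finite tails $\rho_n=\sum_{i\ge n}b_i$, let $v_n>0$ be nonincreasing, and let $\sum_n b_n\rho_n/v_n<\infty$. Then there are $w_n>0$ with $\sum_{i\ge n}w_i\le v_n$ for all $n$ and $\sum_nb_n^2/w_n<\infty$.*

**Proof:** Put $\psi_n=\max_{i\le n}\rho_i/v_i$ and $w_n=b_n/\psi_n$. Then $\sum_{i\ge n}w_i\le\rho_n/\psi_n\le v_n$. Since $v_n$ is nonincreasing, $\psi_n\le\rho_n/v_n+\sum_{j<n}b_j/v_j$. Hence $\sum_nb_n^2/w_n=\sum_nb_n\psi_n\le2\sum_nb_n\rho_n/v_n$. $\square$

**Theorem 3** *(a) If $I_1(c)=\infty$ for all $c$, every EA of type 1 converges almost surely on every $v$-thin problem. The same holds for type 2 if $I_2(c)=\infty$ for all $c$.*

*(b) Let $\mathcal M=\mathbb R^\ell$ with Lebesgue measure, $o=0$ and $q(z,y)=\varphi(|y-z|)$. Suppose $I_2(c)<\infty$ for some $c$, and let $\eta>0$. For every type 2 EA without crossover there is a $v$-thin problem, with $f\in C^\infty$ and a unique global minimizer, such that*
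$$\mathsf P\{d(X_t)\ge1\text{ for all }t\}\ge1-\eta$$
*for a suitable initial population in $S$. If $I_1(c)<\infty$ for some $c$, the same is true of some EA of type 1.*

**Proof:** (a) Let $E$ consist of the populations satisfying the initial requirement of the type; the EA never leaves this set. The *level* of $x$ is $\lfloor|x_1|\rfloor$ for type 1 and $\lfloor\max_n|x_n|\rfloor$ for type 2. Put $w_j=m\{y\in S:\lfloor|y|\rfloor=j\}$.

Fix $\epsilon$, and choose $c$ such that $\{y:f(y)<f^*+\epsilon,\ |y|\le c-1\}$ has positive measure. There is then a $\beta>0$ such that every $x\notin A_\epsilon$ of level $i$ satisfies
$$k(x)\ge\beta\,\varphi(i+c). \tag{4}$$
Moving from level $i$ to level $j>i$ requires an offspring $y\in S$ with $\lfloor|y|\rfloor=j$. This has probability at most
$$\lambda\varphi(0)\,w_j\ \ \text{(type 1)},\qquad\lambda\varphi(j-i-1)\,w_j\ \ \text{(type 2)}. \tag{5}$$

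We shall choose $0=r_0\le r_1\le\dots<R$, set $r(x)=r_i$ on level $i$, and let $\nu$ put mass $w_j$ at $r_j$. Then $V\le v(j)$ on $[r_j,r_{j+1})$. If $R<\infty$, the integral in (1) is therefore at least
$$\sum_j\frac{(R-r_j)^2-(R-r_{j+1})^2}{2v(j)}. \tag{6}$$

For type 1 take $R=\sqrt{\varphi(c)}$ and $r_j=R-\sqrt{\varphi(j+c)}$. On level $i$ let $a_x=\lambda\varphi(0)1_{(0,R-r_i]}$, $\xi=0$ and $\sigma(x)=\lambda\varphi(0)\varphi(i+c)/2$. By (4) and (5) this is a gauge with $\sigma\le Ck$. The sum (6) equals $I_1(c)/2$, so the gauge is admissible.

For type 2 put
$$B_n=\sum_{j=0}^n(j+1)\varphi(j),\qquad h_j=\sqrt{\varphi(j+c)/B_{j+c}},\qquad r_j=\sum_{i<j}h_i,\qquad R=\sum_ih_i .$$
The $h_j$ are positive and nonincreasing, and (G1) follows from (4). On level $i$ let $a_x=\lambda\varphi(n)$ on $(nh_i,(n+1)h_i]$ for $0\le n\le i+c$, and $a_x=0$ beyond.

Since $r_j-r_i\le(j-i)h_i$, this function accounts for all jumps in (5) with $j-i-1\le i+c$. The other jumps have total probability at most $\xi(x):=\lambda\varphi(i+c)v(0)$. We may take $\sigma(x)=\lambda h_i^2B_{i+c}=\lambda\varphi(i+c)$. Thus $\sigma+\xi\le Ck$ by (4).

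It remains to check (1). If $B_\infty=\lim_n B_n$ is finite, then either $R=\infty$ or (6) is at least $I_2(c)/(2B_\infty)=\infty$. If $B_\infty=\infty$, then
$$R^2\ge\sum_j(j+1)h_j^2\ge\frac1{c+1}\sum_j\frac{B_{j+c}-B_{j+c-1}}{B_{j+c}}=\infty$$
by the Abel–Dini theorem, so $R=\infty$. Theorem 1(a) now proves (a).

(b) We first find integers $0=j_0<j_1<\cdots$ such that Lemma 3 applies to
$$b_0=1,\qquad b_{n+1}^2=\varphi(j_n+1+c),\qquad v_n=v(j_n).$$
If $I_2(c)<\infty$, take $j_n=n$.

If $I_1(c)<\infty$, let $J(s)=\max\{j:\varphi(j+c)\ge s\}$ for $0<s\le\varphi(c)$. This is finite because $\varphi$ tends to zero, and $I_1(c)=\int_0^{\varphi(c)}ds/v(J(s))$. Define recursively $j_{n+1}=J(b_{n+1}^2/4)>j_n$. For $n\ge1$ we get $b_{n+1}<b_n/2$, so $\rho_n\le2b_n$. The intervals $(b_n^2/16,b_n^2/4]$ are disjoint, and $J\ge j_n$ on the $n$-th one. Hence $\sum_{n\ge1}b_n^2/v_n\le\frac{16}3I_1(c)$, as required.

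Let $w_n$ now denote the weights from Lemma 3, and let $e_1$ be a unit vector. Let $U_n$ be the open ball with centre $j_ne_1$ and volume $\theta w_n$, where $\theta\le1/2$ is so small that all radii are at most $1/4$. Let $U_n'$ be the concentric closed ball of half the radius. Let $T$ be an open ball with centre $-(c+2)e_1$, radius at most $1/4$ and volume at most $v(c+2)/2$.

Choose a smooth $f\le3$ with the following properties:

- $f=3$ outside $T\cup\bigcup_nU_n$;
- $f\ge1+2^{-n}$ on $U_n$, with equality on $U_n'$;
- $f\ge0$ on $T$, with equality exactly at the centre.

With $S=\{f\le2\}\subseteq T\cup\bigcup_nU_n$, this problem is $v$-thin. Start all individuals at $0$.

For type 1 we use $N=\lambda=1$ with plus selection. Before mutation, a point within distance $1/4$ of $j_ne_1$ is moved to $j_{n+1}e_1$ with probability $1/2$. Otherwise the point is left unchanged.

In both cases, an offspring of a parent in $U_n$ falls in $U_{n+1}'$ with conditional probability at least $\beta'w_{n+1}$, where $\beta'=\theta\,2^{-\ell-1}\varphi(2)$. It falls in $T$ with conditional probability at most $m(T)\,b_{n+1}^2$.

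After a generation by which $N$ offspring have fallen in $U'_{n+1}$, plus selection excludes $U_n$ forever. So at most $N+\lambda$ offspring of parents in $U_n$ ever fall in $U'_{n+1}$. The expected total number of offspring of parents in $U_n$ is therefore at most $(N+\lambda)/(\beta'w_{n+1})$.

The first offspring in $T$ must have its parent in some $U_n$. Thus $T$ is reached with probability at most
$$m(T)\,\frac{N+\lambda}{\beta'}\sum_{n\ge1}\frac{b_n^2}{w_n},$$
which is below $\eta$ if $T$ is small enough. Outside $T$ we have $f\ge1$, while $f^*=0$. $\square$

The same estimates give the mode of convergence used in [1].

**Theorem 4** *On a $v$-thin problem, the EA converges completely from every initial distribution of bounded support if*

*(a) it is of type 1 and $\int_S m(dy)/\varphi(|y|+c)<\infty$ for all $c\in\mathbb N$, or*

*(b) it is of type 2, $\sum_j(j+1)\varphi(j)<\infty$, and $\varphi(i+c)\max_{j<i}(i-j)^2/v(j)\to\infty$ as $i\to\infty$ for all $c\in\mathbb N$.*

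**Proof:** We use the notation of the proof of Theorem 3(a).

(a) On level $i$ put $G=2/(\beta\varphi(i+c))+G_0$, with a constant $G_0\ge0$. By (5), the mean upward increment of $G$ from level $i$ is at most
$$\zeta_i=\frac{2\lambda\varphi(0)}{\beta}\sum_{j>i}\frac{w_j}{\varphi(j+c)}.$$
By assumption these numbers are finite and decrease to zero. Choose $i_0$ with $\zeta_{i_0}\le1$, and set $G_0=\zeta_0/(\beta\varphi(i_0+c))$. Then (4) gives $kG\ge1+\zeta_i$ on level $i$. As in (2), $\mathsf E_x\tau_\epsilon\le G(x)$.

(b) Take $R=\infty$, $r_j=j$, $a_x(u)=\lambda\varphi(\lceil u\rceil-1)$, $\sigma=\lambda B_\infty$ and $\xi=0$. By (4) and (5), Theorem 1(c) applies. $\square$

We close with three consequences in $\mathbb R^\ell$. By Theorem 3(b), each threshold for almost sure convergence below is exact for the class of $v$-thin problems. The statements on complete convergence assume bounded initial populations.

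*Gaussian mutation.* Let $\varphi(u)\propto e^{-u^2/2}$, and write $v(j)=\exp(-j^2/2-j\omega_j)$ for $j\ge1$. For fixed $c$, the terms of both series are comparable to $e^{j(\omega_j-c)}$. So almost sure convergence is guaranteed for either type exactly when $\limsup_j\omega_j=\infty$. It is complete if $\omega_j\to\infty$.

*Cauchy mutation.* Let $\ell\ge2$, $\varphi(u)\propto(1+u^2)^{-(\ell+1)/2}$ and $v(j)\propto(1+j)^{-\alpha}$. The terms of $I_1$ and $I_2$ are comparable to $j^{\alpha-\ell-2}$ and $j^{\alpha-\ell}$. Almost sure convergence is guaranteed exactly for $\alpha\ge\ell+1$ for type 1, and exactly for $\alpha\ge\ell-1$ for type 2. It is complete when the inequality is strict.

*Finite volume alone.* For constant $v$, the series $I_2(c)$ diverges exactly when $\sum_j\sqrt{\varphi(j)}=\infty$. This is therefore necessary and sufficient for an $(N+\lambda)$ strategy without crossover to converge almost surely whenever $S$ has finite volume and the $\epsilon$-optimal sets have positive volume. For $\ell\le2$ the density $\varphi(u)\propto((u+2)\ln(u+2))^{-2}$ qualifies. For $\ell\ge3$ no radially nonincreasing density does, because
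$$\Big(\sum_{j\ge1}\sqrt{\varphi(j)}\Big)^2\le\sum_{j\ge1}j^{\ell-1}\varphi(j)\,\sum_{j\ge1}j^{1-\ell}<\infty .$$

In all three cases $S$ may be unbounded. Without crossover, the success probability then tends to zero as the population moves outward, so the uniform bound of [1] is not available in general.

## V. OUTLOOK

The criteria for almost sure convergence are exact in the senses of Theorems 2 and 3, whereas the conditions for complete convergence are only sufficient. An exact series test for complete convergence remains to be found.

The explicit tests also assume a fixed mutation density and a sublevel set of finite volume. Sublevel sets of infinite volume and self-adaptive step sizes would need other gauges. For the latter, the remoteness of a population would have to reflect its step sizes as well as its positions.
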